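# Higher-order derivative estimation using random directions with few values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order random directions stochastic approximation recovers a full Hessian from perturbations whose coordinates take only two values. We ask which derivatives can be recovered when the coordinates are i.i.d. and take $m$ values, and we find two thresholds. The highest order that can be estimated with noise variance bounded in the dimension is exactly $2m-2$. It is attained by a closed-form estimate that contains the asymmetric Bernoulli Hessian estimate as the case $m=2$. The highest order that can be estimated at all, in every dimension, is $m\log m+O(m\log\log m)$. It equals $2,4,7,10$ for $m=2,3,4,5$, and almost every choice of values attains it. Between the thresholds, the variance grows polynomially with the dimension. In algebraic terms, the smallest $S\subset\mathbb R$ such that no nonzero form of degree $k$ vanishes on any grid $S^N$ has $(1+o(1))k/\log k$ elements.

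## 1 Introduction

Many simulation optimization algorithms estimate derivatives of an objective $f:\mathbb R^N\to\mathbb R$ from noisy measurements along a random line $x+td$. For the gradient, this is the principle behind random directions stochastic approximation (RDSA) [6] and simultaneous perturbation stochastic approximation [11]. The Newton scheme of [12] estimates the Hessian with two independent directions and four measurements.

Prashanth, Bhatnagar, Fu and Marcus [9] showed that one direction and three measurements suffice. One variant of their scheme, 2RDSA, draws the coordinates of $d$ independently from $\{-1,1+\epsilon\}$. They point out that their estimate does not allow the symmetric values $\{-1,1\}$.

It is surprising that two values are enough. The usual way to extract a derivative of order $k$ is to multiply the measurements by orthogonal polynomials of degree $k$ in $d$; see [5, 13] for the Gaussian case. A distribution with $m$ atoms has nontrivial orthogonal polynomials only up to degree $m-1$. Likewise, a grid $S^N$ with $|S|=m$ determines all polynomials of degree $k$ exactly when $k\le m-1$ [1]. The estimate in [9] passes this barrier by one order, because the second directional derivative is a *form*, that is, a homogeneous polynomial, in $d$. This suggests the question studied here:

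> Up to what order can all derivatives of $f$ be estimated along random lines, if each coordinate of the direction takes only $m$ values?

To our knowledge, the question has not been considered before. The recent extension [8] of 2RDSA uses more measurements on the line to reduce bias, but still estimates the Hessian. Refinements of the Combinatorial Nullstellensatz for structured grids [7] concern general polynomials, for which the barrier $m-1$ for recovery remains. Table 1 gives the answers.

**Table 1.** Highest order of derivatives that can be estimated in every dimension.

| Number of values $m$ | 2 | 3 | 4 | 5 | In general |
|---|---|---|---|---|---|
| Classical orthogonal polynomial weights | 1 | 2 | 3 | 4 | $m-1$ |
| **Best with dimension-free noise variance** | 2 | 4 | 6 | 8 | $2m-2$ |
| **Best overall** | 2 | 4 | 7 | 10 | $\sim m\log m$ |
| Best with a symmetric support | 1 | 3 | 5 | 7 | $\sim m\log m$ |

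Our contributions are the following.

**Closed-form estimates.** We give a family of $m$-valued distributions, with explicit weights, that estimate all derivatives of any order $k\le 2m-2$. The estimate uses one direction and $k+1$ measurements. Its entrywise noise variance does not depend on $N$.

**Variance threshold.** From order $2m-1$ on, every $m$-valued distribution and every choice of weights gives some entry a noise variance of order at least $N$. Whenever order $k$ can be estimated in all dimensions, noise variance $O(N^k)$ is achievable.

**Identifiability threshold.** We show that $(1+o(1))k/\log k$ values are necessary and sufficient for order $k$, and that they can be integers in $[-k,k]$. We also find the highest order in dimension $N$, up to a factor that tends to one as $m,N\to\infty$ at arbitrary relative rates.

The identifiability proof uses the multiplicity Schwartz–Zippel lemma of Dvir, Kopparty, Saraf and Sudan [3]. It also adapts the constructions of universal sets by Alon, Bukh and Sudakov [2] to sets with multiplicities. Grouping integer points by their residues modulo a prime is familiar from the determinant method [4].

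Section 2 presents the estimates and the variance threshold. Section 3 treats identifiability, and Section 4 concludes.

## 2 Random directions estimates of order $k$

Throughout, $\mu$ is a distribution whose support $S\subset\mathbb R$ has $m\ge2$ elements, and $d=(d_1,\dots,d_N)$ has i.i.d. coordinates with law $\mu$. We use multi-index notation and natural logarithms. For any nonempty finite $S$, define

$$D_N(S)=\min\{\deg F:\ F\ne0\text{ is a real form in $N$ variables that vanishes on }S^N\},$$

with $\min\emptyset=\infty$. This quantity is nonincreasing in $N$ and nondecreasing in $S$. Put $D(S)=\min_N D_N(S)$. Multiplying by powers of $x_1$ shows that nonzero vanishing forms exist in every degree $k\ge D_N(S)$.

### 2.1 Derivative estimate

At iteration $n$, draw a copy $d^{(n)}$ of $d$ and measure

$$y_{n,j}=f\big(x_n+(k/2-j)\delta_nd^{(n)}\big)+\xi_{n,j},\qquad j=0,\dots,k.$$

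For $|\alpha|=k$, estimate $\partial^\alpha f(x_n)$ by

$$\widehat T_n(\alpha)=\frac{\alpha!}{k!}\,M_\alpha(d^{(n)})\,\frac1{\delta_n^{k}}\sum_{j=0}^k(-1)^j\binom kj y_{n,j}.\tag{1}$$

We call functions $M_\alpha:S^N\to\mathbb R$ *weights of order $k$* if

$$\mathbb E\big[M_\alpha(d)\,d^\beta\big]=\mathbf 1\{\alpha=\beta\}\qquad\text{for all }|\alpha|=|\beta|=k.\tag{2}$$

Equivalently, $\mathbb E[M_\alpha(d)F(d)]$ is the coefficient of $x^\alpha$ in $F$, for every form $F$ of degree $k$. This is exactly the condition for (1) to be unbiased on polynomials of degree $k$.

Independent centred noise of variance $\sigma^2$ contributes

$$\binom{2k}{k}\Big(\frac{\alpha!}{k!}\Big)^2\frac{\sigma^2}{\delta_n^{2k}}\;\mathbb E M_\alpha(d)^2$$

to the variance of (1). We therefore measure the quality of $\mu$ by

$$V_N(\mu,k)=\inf\ \max_{|\alpha|=k}\mathbb E M_\alpha(d)^2,$$

where the infimum is over weights of order $k$ and is $\infty$ if none exist.

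**Alternating perturbations.** Fix $0<a_1<\dots<a_m$, and let

$$\mathbb P\big(d_1=(-1)^ia_i\big)\ \propto\ \frac1{a_i\prod_{l\ne i}|a_i^2-a_l^2|},\qquad i=1,\dots,m.\tag{3}$$

Let $\tilde\mu$ be the law of $d_1$ multiplied by an independent fair sign. It has $2m$ atoms, so its monic orthogonal polynomials $\pi_0,\dots,\pi_{2m-2}$ have positive norms. By symmetry, $\pi_j$ has the parity of $j$. Set

$$h_j=\mathbb E\,\pi_j(d_1)^2>0,\qquad M_\alpha(d)=\prod_{i=1}^N\frac{\pi_{\alpha_i}(d_i)}{h_{\alpha_i}}.\tag{4}$$

The perturbations are drawn from $\mu$. The law $\tilde\mu$ serves only to define the polynomials.

**Remark 1 (Two and three values).** For $(a_1,a_2)=(1,1+\epsilon)$, the law (3) is the asymmetric Bernoulli distribution, and (1) with $k=2$ is the Hessian estimate of [9]. For $(a_1,a_2,a_3)=(1,2,3)$, the values $-1,2,-3$ have probabilities $\frac12,\frac25,\frac1{10}$. The factors $\pi_j(t)/h_j$ for $j=1,\dots,4$ are then

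$$\frac t3,\qquad\frac{t^2-3}6,\qquad\frac{t^3-5t}{24},\qquad\frac{t^4-9t^2+12}{48}.$$

### 2.2 Main results

**Lemma 1 (Existence of weights).** *Weights of order $k$ exist if and only if $k<D_N(S)$. If $k\ge D_N(S)$, then for every smooth $f$ and every point $x$ there is a smooth objective that agrees with $f$ on all lines $x+\mathbb Rs$, $s\in S^N$, but has a different $k$th derivative at $x$.*

*Proof.* If $k<D_N(S)$, the Gram matrix $G=(\mathbb E\,d^{\alpha+\beta})_{|\alpha|=|\beta|=k}$ is positive definite. Hence

$$M_\alpha(d)=\sum_{|\beta|=k}(G^{-1})_{\alpha\beta}\,d^\beta\tag{5}$$

satisfies (2). Otherwise, some nonzero form $F$ of degree $k$ vanishes on $S^N$. Then (2) would force every coefficient of $F$ to be zero. By homogeneity, $f+F(\cdot-x)$ agrees with $f$ on all the lines. ∎

Thus, for $k\ge D_N(S)$, no number of measurements on these lines determines the derivative, even without noise.

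Let $\mathcal F_n$ be the history before $d^{(n)}$ is drawn, including $x_n$. The next lemma is a routine extension of the Hessian results in [9]. It uses the following assumptions.

- **(A1)** $f\in C^{k+2}$, and its derivatives of order $k+2$ are bounded.
- **(A2)** $d^{(n)}$ is independent of $\mathcal F_n$. Given $\mathcal F_n$ and $d^{(n)}$, each $\xi_{n,j}$ has mean zero and variance at most $\sigma^2$.
- **(A3)** The constants $\delta_n>0$ satisfy $\delta_n\to0$ and $\sum_n n^{-2}\delta_n^{-2k}<\infty$.

**Lemma 2 (Bias and convergence).** *Under (A1)–(A3), for any weights of order $k$,*

$$\mathbb E\big[\widehat T_n(\alpha)\mid\mathcal F_n\big]=\partial^\alpha f(x_n)+O(\delta_n^2).$$

*On the event $\{x_n\to x^*\}$, we have $\frac1n\sum_{i\le n}\widehat T_i(\alpha)\to\partial^\alpha f(x^*)$ a.s.*

*Proof.* Let $\varphi(t)=f(x_n+td^{(n)})$. Without noise, the difference quotient in (1) equals

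$$\int_{[-1/2,1/2]^k}\varphi^{(k)}\big(\delta_n(u_1+\dots+u_k)\big)\,du=\sum_{|\beta|=k}\frac{k!}{\beta!}\,\partial^\beta f(x_n)\,(d^{(n)})^\beta+O(\delta_n^2),$$

because the term linear in $u$ integrates to zero. The first claim follows from (2) and (A2).

On $\{x_n\to x^*\}$, the conditional variance of $\widehat T_n(\alpha)$ is $O(\delta_n^{-2k})$. By (A3) and the martingale convergence theorem, $\sum_n n^{-1}\big(\widehat T_n(\alpha)-\mathbb E[\widehat T_n(\alpha)\mid\mathcal F_n]\big)$ converges a.s. on this event. Kronecker's lemma gives the second claim. ∎

**Theorem 3 (Dimension-free variance up to order $2m-2$).** *For the law (3), every $k\le2m-2$ and every $N$, the functions (4) are weights of order $k$. They satisfy $\mathbb EM_\alpha(d)^2=\prod_{i:\alpha_i>0}h_{\alpha_i}^{-1}$. In particular, $\sup_NV_N(\mu,k)<\infty$.*

*Proof.* The product $\prod_{l\ne i}(a_i^2-a_l^2)$ has sign $(-1)^{m-i}$. Hence $\mathbb E\,d_1^{2j+1}$ is proportional to

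$$\sum_{i=1}^m\frac{a_i^{2j}}{\prod_{l\ne i}(a_i^2-a_l^2)}.$$

This is the coefficient of $z^{m-1}$ in the Lagrange interpolant of $z^j$ at $a_1^2,\dots,a_m^2$, so it is zero for $j\le m-2$. Thus every odd polynomial of degree at most $2m-3$ has mean zero under $\mu$.

Let $|\alpha|=|\beta|=k$. By independence,

$$\mathbb E[M_\alpha(d)d^\beta]=\prod_i h_{\alpha_i}^{-1}\,\mathbb E\big[\pi_{\alpha_i}(d_1)\,d_1^{\beta_i}\big].$$

**Case 1: some $\alpha_i+\beta_i$ is odd.** These numbers sum to $2k$, so at least two are odd. The smallest odd one is at most $k\le 2m-2$, and hence at most $2m-3$. For that index, $\pi_{\alpha_i}(t)t^{\beta_i}$ is odd of degree at most $2m-3$, and the factor vanishes.

**Case 2: every $\alpha_i+\beta_i$ is even.** All the integrands are even, so their means under $\mu$ and $\tilde\mu$ agree. If $\beta\ne\alpha$, then $\beta_i<\alpha_i$ for some $i$, and that factor vanishes by orthogonality. If $\beta=\alpha$, every factor is one.

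The formula for $\mathbb EM_\alpha(d)^2$ follows from independence and $h_0=1$. ∎

We next record a way of *collapsing* variables. Given a form $F$ of degree $k$ and $|\alpha|=k$, replace all variables absent from $x^\alpha$ by a single new variable. The result is a form in at most $k+1$ variables with the same coefficient of $x^\alpha$. Its values on the grid are among those of $F$. Consequently,

$$D(S)>k\iff D_{k+1}(S)>k.\tag{6}$$

**Theorem 4 (Variance beyond order $2m-2$).** *Let $\mu$ be any law with $m\ge2$ atoms. There are constants $c,C>0$, depending only on $\mu$ and $k$, such that for all $N\ge2$:*

1. *If $k\ge2m-1$, then $V_N(\mu,k)\ge cN$.*
2. *If $k<D(S)$, then $V_N(\mu,k)\le CN^k$.*

*Proof.* **Lower bound.** We construct a form that has a coefficient equal to one but is small in $L^2$. Write $\mu_j=\mathbb E\,d_1^j$, so that $\mu_2>0$. Let

$$P(t)=\prod_{s\in S}(t-s),\qquad B(t)=\prod_{s\in S}(t^2-s^2)=\sum_{i=0}^mc_it^{2m-2i},\qquad c_0=1.$$

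For $s\in S$, long division gives

$$P(t)\prod_{s'\in S\setminus\{s\}}(t+s')=\frac{B(t)}{t+s}=\sum_{2i+j\le2m-1}c_i(-s)^j\,t^{2m-1-2i-j}.\tag{7}$$

The left side vanishes for $t\in S$. With $u_0=1$, define

$$\Phi(t;u_1,\dots,u_{2m-1})=\sum_{2i+j\le2m-1}(-1)^jc_i\,(u_2/\mu_2)^i\,u_j\,t^{k-2i-j}.$$

Average (7) over $s\sim\mu$ and multiply by $t^{k-2m+1}$. This shows that $\Phi(t;\mu_1,\dots,\mu_{2m-1})=0$ for all $t\in S$.

Now put $\hat\mu_j(x)=\frac1{N-1}\sum_{l=2}^Nx_l^j$ and $F(x)=\Phi(x_1;\hat\mu_1(x),\dots,\hat\mu_{2m-1}(x))$. This is a form of degree $k$ in which $x_1^k$ has coefficient one. The polynomial $\Phi$ does not depend on $N$ and is Lipschitz on bounded sets. Therefore

$$\mathbb EF(d)^2\le C_1\sum_{j=1}^{2m-1}\mathbb E\big(\hat\mu_j(d)-\mu_j\big)^2\le C_2/N.$$

For $\alpha=(k,0,\dots,0)$, condition (2) and Cauchy–Schwarz give $1\le \mathbb EM_\alpha(d)^2\cdot C_2/N$.

**Upper bound.** Let $F$ be a form of degree $k$, and let $F_\alpha$ be its coefficient of $x^\alpha$. Since $k<D_{k+1}(S)$, the maximum modulus on $S^{k+1}$ is a norm on forms of degree $k$ in $k+1$ variables. Collapsing therefore gives $|F_\alpha|\le C_3\max_{S^N}|F|$.

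Let $\phi_0=1,\phi_1,\dots,\phi_{m-1}$ be the orthonormal polynomials of $\mu$. On $S^N$, the form $F$ is a combination of the orthonormal products $\prod_i\phi_{\gamma_i}(x_i)$ with $|\gamma|\le k$. There are at most $(N+1)^k$ of them. Each has at most $k$ nonconstant factors, so it is bounded independently of $N$. By Cauchy–Schwarz,

$$F_\alpha^2\le CN^k\,\mathbb EF(d)^2.$$

Take $F=M_\alpha$ from (5). By (2), $F_\alpha=\mathbb EM_\alpha(d)^2$, and hence $\mathbb EM_\alpha(d)^2\le CN^k$. ∎

## 3 The highest identifiable order

Define $D_N(m)=\max_{|S|=m}D_N(S)$ for $N\ge2$, and $D(m)=\max_{|S|=m}D(S)$. By Lemma 1, the highest order that $m$ values identify in every dimension is $D(m)-1$.

Counting gives an upper bound. If $k<D_N(S)$ and $1\le n<N$, evaluation on $S^{n+1}$ is injective on forms of degree $k$ in $n+1$ variables. Hence $(k+1)^n/n!\le\binom{k+n}n\le m^{n+1}$, and

$$D_N(m)\le U_N(m):=\min_{1\le n<N}\big(n!\,m^{n+1}\big)^{1/n}.\tag{8}$$

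The same count applies to any perturbation whose coordinates each take at most $m$ values, even if they are dependent or differently distributed. We show that i.i.d. coordinates attain this bound asymptotically.

### 3.1 Construction of the support

A *profile* is a function $b:\mathbb Z_L\to\{0,1,2,\dots\}$, and its *mass* is $\|b\|=\sum_gb(g)$. Call $b$ *$(N,r)$-universal* if, for all $g_1,\dots,g_N\in\mathbb Z_L$ and all multi-indices $\beta$ with $|\beta|\le r$, some shift $c\in\mathbb Z_L$ satisfies

$$b(c+g_i)>\beta_i\qquad\text{for }i=1,\dots,N.\tag{9}$$

For $r=0$, this is the notion of a universal set in [2].

We need the following result [3, Lemma 8]. For a nonzero polynomial $F$ in $N$ variables over a field, let $\operatorname{mult}(F,a)$ be the least degree of a monomial in $z$ that occurs in $F(a+z)$. Then, for every finite subset $A$ of the field,

$$\sum_{a\in A^N}\operatorname{mult}(F,a)\le(\deg F)\,|A|^{N-1}.\tag{10}$$

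**Lemma 5 (Reduction modulo a prime).** *Let $b$ be an $(N,r)$-universal profile on $\mathbb Z_L$. Let $p$ be a prime, and let $\omega\in\mathbb F_p^*$ have order $L$. Suppose that a finite set $S\subset\mathbb Z$ contains at least $b(g)$ elements congruent to $\omega^g$ modulo $p$, for each $g$. Then*

$$D_N(S)\ge(r+1)L.$$

By Dirichlet's theorem, such $p$ and $\omega$ exist for every $L$. The set $S$ can then be chosen with $|S|=\|b\|$.

*Proof.* Suppose that a nonzero form $F$ of degree $k<(r+1)L$ vanishes on $S^N$. The vanishing conditions are linear equations over $\mathbb Z$, so we may take $F$ to have coprime integer coefficients.

Let $P(t)=\prod_{s\in S}(t-s)$. Divide $F$ successively by the monic polynomials $P(x_1),\dots,P(x_N)$. The remainder has degree less than $|S|$ in each variable and vanishes on $S^N$, so it is zero. Thus

$$F=\sum_iQ_i(x)P(x_i),\qquad Q_i\in\mathbb Z[x].\tag{11}$$

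Use bars for reduction modulo $p$. The form $\bar F$ is nonzero. Apply (10) to the $L$ powers of $\omega$. It gives a point $a=(\omega^{g_1},\dots,\omega^{g_N})$ of multiplicity at most $k/L<r+1$. So $\bar F(a+z)$ contains a monomial $z^\beta$ with $|\beta|\le r$.

Choose $c$ as in (9). By homogeneity,

$$\bar F(\omega^ca+z)=\omega^{ck}\,\bar F(a+\omega^{-c}z),$$

so $\bar F(\omega^ca+z)$ also contains $z^\beta$.

On the other hand, $\bar P$ has a root of multiplicity at least $b(c+g_i)\ge\beta_i+1$ at $\omega^{c+g_i}$. By (11), every monomial of $\bar F(\omega^ca+z)$ is divisible by $z_i^{\beta_i+1}$ for some $i$. The monomial $z^\beta$ is not, which is a contradiction. ∎

The next lemma follows the probabilistic argument of [2, Theorem 1.2], with geometrically distributed multiplicities. For this distribution, the lower bound on the probability of (9) depends on $\beta$ only through $|\beta|$.

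**Lemma 6 (Random profiles).** *Let $L\ge2$ and $n,r\ge1$ be integers, and let $\theta\in(0,1]$ and $q\in(0,1)$. Suppose that*

$$L\theta^nq^r\ge2n^3\log\big(L(r+1)\big).\tag{12}$$

*Then there is an $(n,r)$-universal profile on $\mathbb Z_L$ with*

$$\|b\|\le\Big(1+\frac1n\Big)\frac{\theta L}{1-q}.$$

*If $\theta=1$ and $n=r$, it can be taken to be $(N,r)$-universal for every $N$.*

*Proof.* Choose the $b(g)$ independently, with $\mathbb P(b(g)>j)=\theta q^j$ for $j\ge0$. Fix $g_1,\dots,g_n$ and $\beta$ with $|\beta|\le r$, and put $A=\{g_1,\dots,g_n\}$. A given shift satisfies (9) with probability

$$\prod_{g\in A}\theta q^{\max\{\beta_i:\,g_i=g\}}\ge\theta^nq^r.$$

A translate of $A$ meets $c+A$ for at most $n^2$ values of $c$. We can therefore choose at least $L/n^2$ shifts whose translates are pairwise disjoint. The corresponding events are independent. By (12), they all fail with probability at most

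$$\exp(-L\theta^nq^r/n^2)\le\big(L(r+1)\big)^{-2n}.$$

There are at most $(L(r+1))^n$ choices of $(g,\beta)$. Hence $b$ fails to be universal with probability at most $4^{-n}<1/(n+1)$. Also $\mathbb E\|b\|=\theta L/(1-q)$, so by Markov's inequality the mass bound fails with probability at most $n/(n+1)$. Some $b$ therefore has both properties.

If $\theta=1$, then $b\ge1$ everywhere, and the conditions in (9) with $\beta_i=0$ hold automatically. At most $r$ conditions remain, whatever the value of $N$. This proves the last claim. ∎

### 3.2 Main results

**Theorem 7 (Highest order in all dimensions).** *As $m\to\infty$,*

$$D(m)=m\log m+O(m\log\log m).$$

*For every large $k$, there is a set $S$ of integers in $[-k,k]$ with $D(S)>k$ and*

$$|S|\le\frac k{\log k}\Big(1+O\Big(\frac{\log\log k}{\log k}\Big)\Big).\tag{13}$$

*For every $m$, Lebesgue-almost every $(s_1,\dots,s_m)\in\mathbb R^m$ satisfies $D(\{s_1,\dots,s_m\})=D(m)$.*

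*Proof.* **Upper bound.** Take $n=\lceil\log m\rceil$ in (8). Since $n!\le e\sqrt n\,(n/e)^n$ and $m^{1/n}\le e$,

$$D(m)\le\big(n!\,m^{n+1}\big)^{1/n}\le mn(e\sqrt n)^{1/n}=m\big(\log m+\tfrac12\log\log m+O(1)\big).\tag{14}$$

**Construction.** Let $k$ be large, and put $\ell=\log k$. By Bertrand's postulate, there is a prime $p$ such that $L=p-1$ lies in $[k/\ell^2,3k/\ell^2]$. Put $r=\lfloor k/L\rfloor$, so that $\ell^2/4\le r\le\ell^2$ and $(r+1)L>k$. Let

$$\lambda=\log L-\log\big(2r^3\log(L(r+1))\big)=\ell-O(\log\ell),\qquad q=e^{-\lambda/r}.$$

Then (12) holds with $\theta=1$ and $n=r$. Since $1/(1-e^{-y})\le1+1/y$ for $y>0$, Lemma 6 gives a profile that is $(N,r)$-universal for all $N$ and satisfies

$$\|b\|\le\Big(1+\frac1r\Big)\Big(L+\frac k\lambda\Big)=\frac k\ell\Big(1+O\Big(\frac{\log\ell}\ell\Big)\Big).$$

Replacing $b$ by $\min(b,r+1)$ preserves universality. We have $(r+1)p\le k+L+r+1\le2k+1$, so $[-k,k]$ contains at least $r+1$ integers from each residue class modulo $p$. Choose $b(g)$ of them in the class $\omega^g$, where $\omega$ is a primitive root. By Lemma 5, the resulting set has $D(S)>k$. This proves (13).

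Now take $k=\lfloor m\log m-Cm\log\log m\rfloor$ with $C$ a large constant. The right side of (13) is then at most $m$, so $D(m)>k$.

**Almost every support.** Let $k=D(m)-1$. By (6), $D(S)>k$ exactly when the matrix that evaluates the monomials of degree $k$ on $S^{k+1}$ has full column rank. Its entries are polynomials in $s_1,\dots,s_m$. Some maximal minor is nonzero at an optimal support, and hence nonzero almost everywhere. ∎

**Remark 2 (Exceptional supports).** Some supports are far from optimal. If $0\notin S$, a binary form vanishing on $S^2$ needs one linear factor for each distinct ratio $s/s'$. So $D_2(S)$ is the number of these ratios. It is $m^2-m+1$ for almost every $S$, but only $2m-1$ for a positive geometric progression.

**Theorem 8 (Highest order in dimension $N$).** *We have $D_N(m)/U_N(m)\to1$ as $\min(m,N)\to\infty$. For each fixed $N\ge2$, we have $D_N(m)=\Theta(m^{N/(N-1)})$ as $m\to\infty$.*

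*Proof.* We combine Lemma 6 with a universal set obtained from a projective hyperplane, and then apply Lemma 5. The details are in Appendix A. ∎

### 3.3 Small supports and the role of asymmetry

**Theorem 9 (Exact values).** *We have $D(2)=3$, $D(3)=5$, $D(4)=8$ and $D(5)=11$.*

*Proof.* **Lower bounds.** We first show that, if $0\notin S$,

$$D(S\cup\{0\})=\min_{n\ge2}\big(n+D_n(S)\big).\tag{15}$$

If $G$ vanishes on $S^n$, then $x_1\cdots x_nG$ vanishes on $(S\cup\{0\})^n$. Conversely, let $F\ne0$ be a form vanishing on $(S\cup\{0\})^N$. Choose a set $J$ of variables that is minimal, under inclusion, among the supports of the monomials of $F$. Setting the other variables to zero leaves $G\prod_{i\in J}x_i$, where $G\ne0$ is a form vanishing on $S^J$. This forces $|J|\ge2$ and proves (15).

Apply (15) to a set $S$ of $m$ nonzero values with $D(S)=D(m)$ and $D_2(S)=m^2-m+1$. Such a set exists by Theorem 7 and Remark 2. We obtain

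$$D(m+1)\ge\min\{m^2-m+3,\ D(m)+3\}.$$

Starting from $D(1)=1$, this gives $3,5,8,11$.

**Upper bounds.** Consider $G\prod_{i<j\le n}(x_i-x_j)$, where $G$ is a symmetric form of degree $u$ in $n$ variables. It vanishes on $S^n$ if $G$ vanishes at the $\binom mn$ unordered tuples of distinct values. Such a $G\ne0$ exists when the number of partitions of $u$ into at most $n$ parts exceeds $\binom mn$.

For $n=m\ge2$ and $u=2$, there are two partitions and one condition. The degree is $\binom m2+2$, which is $3,5,8$ for $m=2,3,4$. For $(m,n,u)=(5,4,5)$, there are six partitions and five conditions, and the degree is $11$. ∎

**Remark 3 (Four explicit values for order seven).** The set $S=\{-1,2,-3\}$ has $D(S)\ge5$ by Theorem 3, and $D_2(S)=7$ by Remark 2. By (15), the values $\{-3,-1,0,2\}$ identify all derivatives up to order seven, in every dimension.

**Comparing symmetric and asymmetric supports.** Let $S=\{\pm\sqrt t:t\in T\}$, where $T$ is a set of positive numbers. Any form can be written as

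$$F=\sum_{\rho\in\{0,1\}^N}x^\rho F_\rho(x_1^2,\dots,x_N^2).$$

Taking signed averages over sign changes shows that $F$ vanishes on $S^N$ exactly when every $F_\rho$ vanishes on $T^N$. Hence $D_N(S)=2D_N(T)$.

For $N\ge2$, we have $D_N(T)=1$ if $|T|=1$, and $D_N(T)=3$ if $T=\{a,b\}$. The upper bound in the latter case is Remark 2. For the lower bound, the substitution $x_i^2=(a+b)x_i-ab$ turns a nonzero quadratic form into a nonzero multilinear polynomial, because $a+b\ne0$.

Together with (15), this shows that symmetric supports of size $2,3,4,5$ have $D=2,4,6,8$, respectively. So asymmetry gains at least one order at each of these sizes. For large $m$, however, an optimal $T$ of size $\lfloor m/2\rfloor$ gives $D(S)\sim m\log m$. Asymmetry therefore does not affect the leading term.

## 4 Conclusions

The asymmetric Bernoulli Hessian estimate of [9] is the first member of a family in which $m$ values give derivatives up to order $2m-2$. No i.i.d. perturbation with $m$ values goes further with dimension-free noise variance. If the variance may grow polynomially with the dimension, the attainable order rises to $(1+o(1))m\log m$, and this is optimal. The results concern lines through a common centre, and the constants in the variance bounds depend on the law and the order.

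Three questions remain open: the second term in the expansion of $D(m)$, the sharp constant in Theorem 8 for fixed $N\ge3$, and the exact growth of $V_N(\mu,k)$ between the two thresholds.

## Appendix A: Proof of Theorem 8

**A universal set.** We use the construction in [2, proof of Theorem 1.3(a)], which is based on Singer's work [10]. For a prime $Q$, the group $\mathbb F_{Q^{N+1}}^*/\mathbb F_Q^*$ is cyclic of order $L_1=(Q^{N+1}-1)/(Q-1)$. Let $\psi:\mathbb F_{Q^{N+1}}\to\mathbb F_Q$ be a nonzero linear functional, and let $W$ be the image of $\ker\psi\setminus\{0\}$ in this group.

For any nonzero $g_1,\dots,g_N$, the equations $\psi(cg_i)=0$ are $N$ linear conditions in dimension $N+1$. They have a solution $c\ne0$. Identifying the group with $\mathbb Z_{L_1}$, we see that $\mathbf 1_W$ is $(N,0)$-universal. Since $|W|=(Q^N-1)/(Q-1)$,

$$|W|\le2Q^{N-1},\qquad|W|\le L_1/Q.\tag{16}$$

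We also allow $Q=1$, with $L_1=1$ and $W=\mathbb Z_1$. Universality and (16) still hold. By Bertrand's postulate, for every real $Y\ge1$ there is an allowed $Q\in(Y/2,Y]$. Below, we write $n=N-1$.

**Fixed dimension.** Take $Y=(m/2)^{1/n}$. Then $|W|\le m$, and Lemma 5 gives $D_N(m)\ge L_1\ge Q^N\ge(Y/2)^N$. With (8), this proves the second claim.

**Growing dimension.** Fix $\varepsilon\in(0,1)$, and let $o(1)$ refer to $\min(m,N)\to\infty$. Put $Y=(1-\varepsilon)m^{1/n}/e$. By Stirling's formula,

$$(1-\varepsilon)U_N(m)\le(1+o(1))\,nYm.\tag{17}$$

By (8), it suffices to show that $D_N(m)\ge(1-\varepsilon-o(1))U_N(m)$.

**Case 1: $Y\le1$.** Here $(1-\varepsilon)U_N(m)\le(1+o(1))m\log m$. This follows from (17) if $n<\log m$, and from the estimate in (14) otherwise. Since $D_N(m)\ge D(m)$, Theorem 7 finishes this case.

**Case 2: $Y>1$.** Choose an allowed $Q\in(Y/2,Y]$, and set

$$\theta=Q/Y\in(\tfrac12,1],\qquad r=N^2,\qquad q=e^{-1/N},\qquad L_2=\big\lceil N^5(e/\theta)^N\big\rceil.$$

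Then $L_2\theta^Nq^r\ge N^5$, while $\log(L_2(r+1))=O(N)$. For large $N$, Lemma 6 gives an $(N,r)$-universal profile $b_2$ on $\mathbb Z_{L_2}$ with

$$\|b_2\|\le(1+1/N)(N+1)\theta L_2\le(N+3)\theta L_2.$$

Define a profile on $\mathbb Z_{L_1L_2}$ by

$$b(u+L_1v)=\mathbf 1_W(u)\,b_2(v),\qquad0\le u<L_1,\quad v\in\mathbb Z_{L_2}.$$

It is $(N,r)$-universal. To see this, first shift the $N$ given points so that their $u$-coordinates lie in $W$. A further shift by a multiple of $L_1$ preserves these coordinates and translates all the $v$-coordinates by a common, arbitrary amount. Choose that amount using the universality of $b_2$.

Let $m_0=\|b\|=|W|\,\|b_2\|$. By (16),

$$m_0\le2Q^n(N+3)\theta L_2=O(N^6e^NY^n)=O\big(N^6(1-\varepsilon)^n\big)\,m=o(m)$$

and

$$\frac{(r+1)L_1L_2}{m_0}\ge\frac{N^2Q}{(N+3)\theta}=(1-o(1))\,nY.$$

Finally, extend $b$ periodically to $\mathbb Z_{tL_1L_2}$, where $t=\lfloor m/m_0\rfloor$. The extension is still $(N,r)$-universal, and its mass $tm_0$ lies between $(1-o(1))m$ and $m$. Lemma 5 gives

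$$D_N(m)\ge(r+1)\,tL_1L_2\ge(1-o(1))\,nYm.$$

Together with (17), this completes the proof. ∎
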